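\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\dx{\,\mathrm{d}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\Leb{\mathcal{L}}

\begin{document}

\title{Limit Cuts of Rank Modulated and Nearest Neighbor Graphs without Regularity of the Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known limits for the ratio cut (RCut) and normalized cut (NCut) of a hyperplane on nearest neighbor graphs require a smooth density that is bounded away from zero on a compact support. We remove these assumptions. Let $\mu$ be any probability measure on $\R^d$, $d\ge2$, whose masses $a_j$ on dyadic shells satisfy $\sum_j a_j^{1-1/d}<\infty$. For almost every hyperplane we prove a strong law for the $k$-nearest neighbor cut, with $k$ fixed or growing at any rate $o(n)$. The condition on the shell masses is the weakest possible. The same law holds for rank modulated degree (RMD) graphs whose ranks are computed from the sample itself, except that flat density regions matter when the ranks use a diverging number of neighbors. In that case we find the limit for open flat regions, and show that irregular ones can destroy convergence. We also correct the balancing term in the published NCut limit for RMD graphs.
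\end{abstract}

\section{Introduction}

We consider the large sample behavior of cuts in similarity networks. Spectral methods first build a graph on the data and then look for a partition with small RCut or NCut. The limit of these objectives along a fixed hyperplane $S$ shows which cuts a graph construction favors.

To handle imbalanced clusters, Aksoylar, Qian and Saligrama \cite{AQS}, building on \cite{QS}, use RMD graphs. A node $x$ of density rank $R(x)\in[0,1]$ is joined to its $k(\lambda+2(1-\lambda)R(x))$ nearest neighbors, so $\lambda=1$ gives the $k$-nearest neighbor ($k$-NN) graph. Their main result \cite[Theorem IV.2]{AQS} states that the rescaled RCut and NCut both tend to
\begin{equation}\label{eq:old}
C_d\Big(\frac1{\mu(C^+)}+\frac1{\mu(C^-)}\Big)\int_S f^{1-\frac1d}\rho^{1+\frac1d}\dx s,\qquad \rho=\lambda+2(1-\lambda)p,\quad p(x)=\mu\{f\le f(x)\}.
\end{equation}
Here $f$ is the density of the sampling law $\mu$ and $C^\pm$ are the two sides of $S$. They assume that $f$ is compactly supported, smooth, bounded above and below, and quantitatively non-flat. They also assume $k/\log n\to\infty$, or $k/\sqrt n\to\infty$ if $d=1$. Their proof uses the limiting degrees $k\rho(x)$ in place of the degrees computed from the data. These hypotheses exclude even a mixture of two Gaussians.

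\vspace{5pt}
\noindent{\bf Our contributions:}\\
We prove a limit cut theorem for the graph with data dependent degrees (Theorem~\ref{thm:main}). The density may vanish, be unbounded or be nowhere continuous, and $\mu$ may have a singular part. For $d\ge2$, both $k$ and the number $l$ of neighbors used for ranking may be fixed or may grow at any rate $o(n)$. The theorem applies to all hyperplanes covered by \cite{AQS}. For general $\mu$ it applies to almost every hyperplane, under two hypotheses:
\begin{itemize}
\item A tail condition, which holds if $\E\log^{\beta}(2+|x_1|)<\infty$ for some $\beta>1/(d-1)$.
\item The absence of flat density levels, needed only when $\lambda<1$ and $l\to\infty$. Open flat regions lead to a different explicit limit (Theorem~\ref{thm:flat}).
\end{itemize}
Neither hypothesis can be dropped, and the first is optimal among conditions on the shell masses (Theorem~\ref{thm:sharp}). Our analysis confirms Eq.~\eqref{eq:old} for RCut. For NCut it shows that $\mu(C^\pm)$ must be replaced by $\int_{C^\pm}\rho f$.

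\vspace{5pt}
\noindent{\bf Related work:}\\
The $k$-NN limit and the constant $C_d$ are due to Maier, von Luxburg and Hein \cite{Maier1,Maier2}, for twice differentiable densities bounded below on a compact support and $k\gg\log n$. Gaussian kernel graphs are treated in \cite{NBN,Hofmeyr}, the latter for bounded Lipschitz densities. Yukich \cite{Yukich} proves surface order weak laws for stabilizing scores of a Poisson process on a cube, with a bounded density that is continuous on the surface. For fixed $k$ our limit has the form found there, a Poisson score integrated along the normal. Consistency of nearest neighbor ranks for regular densities is shown in \cite{ZS,AQS}.

Minimizers over all partitions are studied in \cite{GTS,GT,MP}, for continuous densities bounded above and below on a bounded domain. Those results and ours do not imply one another, since we keep the surface fixed and remove the assumptions on $\mu$.

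Laws for general densities are classical for total edge lengths \cite{BHH,Rhee,PY03,PY11}, and we borrow dyadic shells and Poisson coupling at Lebesgue points from that literature. For nearest neighbor lengths, \cite{PY11} assumes a moment of order greater than $d/(d-1)$. By Crofton's formula, total length is an average of cuts over all hyperplanes. It does not control an individual hyperplane, and we obtain that control from a maximal inequality.

Sec.~\ref{sec:setup} defines the graphs and cuts. Sec.~\ref{sec:thm} states the results, Sec.~\ref{sec:ex} gives examples, and Sec.~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Cuts on RMD Graphs}\label{sec:setup}

Let $x_1,x_2,\ldots$ be i.i.d.\ from a Borel probability measure $\mu$ on $\R^d$, and let $V=\{x_1,\ldots,x_n\}$. Let $k=k_n$ and $l=l_n$ be positive integers, both $o(n)$, with limits $\kappa,\ell\in\mathbb N\cup\{\infty\}$. Other sequences can be treated by passing to subsequences. Fix $\lambda\in[0,1]$ and put $\phi(u)=\lambda+2(1-\lambda)u$.

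\vspace{5pt}
\noindent{\bf (1) Rank computation:}\\
Order the neighbors of a point by distance, breaking ties by index. A node is not its own neighbor. If $D_j(x)$ is the distance to the $j$-th neighbor, set
\[
\eta(x)=\frac1l\sum_{j=1}^l D_j(x),\qquad R(x)=\frac1n\sum_{j=1}^n\I_{\{\eta(x)\le\eta(x_j)\}}.
\]

\noindent{\bf (2) Graph construction:}\\
Node $i$ sends an edge to each of its first $K_i=\lceil k\phi(R(x_i))\rceil$ neighbors. The same sample is used for the ranks and the edges.

\vspace{5pt}
\noindent{\bf (3) Cut values:}\\
A hyperplane $S$ splits $\R^d$ into a closed half-space $C^+$ and its complement $C^-$. Let $V^\pm=V\cap C^\pm$ and $vol(V^\pm)=\sum_{x_i\in C^\pm}K_i$. Let $cut_n(S)$ count the directed edges between $V^+$ and $V^-$ in both directions. This is the convention of \cite{Maier1,Maier2}, to which $C_d$ refers. Define
\[
RCut_n(S)=\sum_\pm\frac{cut_n(S)}{|V^\pm|},\qquad NCut_n(S)=\sum_\pm\frac{cut_n(S)}{vol(V^\pm)},\qquad N_n(S)=\frac1{nk}\sqrt[d]{\frac nk}\,cut_n(S).
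\]

\section{Analysis of RMD for General Distributions}\label{sec:thm}

Let $\Leb$ be Lebesgue measure and $\omega_d$ the volume of the unit ball, with $\omega_0=1$. Put
\[
\gamma=1-\frac1d,\qquad C_d=\frac{2\omega_{d-1}}{(d+1)\omega_d^{1+1/d}},\qquad f(x)=\limsup_{h\to0}\frac{\mu(B(x,h))}{\omega_dh^d}.
\]
We call $x$ a \emph{Lebesgue point} if $f(x)<\infty$ and $|\mu-f(x)\Leb|(B(x,h))=o(h^d)$. By the differentiation theorems \cite[Ch.~7]{Rudin}, $\Leb$-almost every point is a Lebesgue point, and $f$ is the density of the absolutely continuous part of $\mu$. The ratio defining $f$ tends to $\infty$ almost everywhere for the singular part. A \emph{plateau} is a level $a\in(0,\infty)$ with $\mu\{f=a\}>0$. We define $p$ and $\rho$ as in Eq.~\eqref{eq:old}.

The following notation covers fixed and diverging degrees together. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit rate Poisson process. For $m\in\mathbb N$ put
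\[
G_m(v)=(\Gamma_{\lceil mv\rceil}/m)^{1/d},\qquad \phi_m=\lceil m\phi\rceil/m,\qquad G_\infty(v)=v^{1/d},\qquad\phi_\infty=\phi .
\]
Let $\Psi_m(u)=\frac{d+1}d\int_0^uG_m(v)\dx v$ for $m\le\infty$. At density level $a\in(0,\infty]$, the limits of the rescaled statistic $\eta$ and of the rank will be
\[
Z_a=a^{-1/d}\Psi_\ell(1),\qquad U_a=H(Z_a),\qquad\text{where }H(y)=\int\P(Z_{f(x)}\ge y)\,\mu(\mathrm dx).
\]
The limits of the cut and of the volumes will be
\begin{equation}\label{eq:limits}
I(S)=C_d\int_{S\cap\{0<f<\infty\}}f^{\gamma}\,\tau(f)\dx s,\qquad \mathcal V^\pm=\int_{C^\pm}\bar\rho(f)\dx\mu,
\end{equation}
where $\tau(a)=\E\Psi_\kappa(\phi_\kappa(U_a))$ and $\bar\rho(a)=\E\phi_\kappa(U_a)$. If $\kappa=\ell=\infty$, then
\[
U_{f(x)}=p(x),\qquad \tau(f)=\rho^{1+1/d},\qquad \bar\rho(f)=\rho.
\]

\emph{Conditions on the distribution:} Let $A_0=\{|x|<1\}$ and $A_j=\{2^{j-1}\le|x|<2^j\}$ for $j\ge1$.
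\begin{itemize}
\item[(T)] $\sum_j\mu(A_j)^\gamma<\infty$.
\item[(F)] $\lambda=1$, or $\ell<\infty$, or $\mu$ has no plateau.
\end{itemize}

\emph{Conditions on the hyperplane:} Let $d_S$ be the distance to $S$, and let $M_j(S)=\sup_{h>0}h^{-1}\mu(A_j\cap\{d_S\le h\})$.
\begin{itemize}
\item[(S1)] Almost every point of $S$, for surface measure, is a Lebesgue point.
\item[(S2)] $\sum_j(2^jM_j(S))^\gamma<\infty$.
\item[(S3)] If $\lambda<1$ and $\ell=\infty$, then for almost every $s\in S$ with $f(s)>0$, the level $f(s)$ is not a plateau and $\phi_\kappa$ is continuous at $p(s)$.
\end{itemize}
``Almost every hyperplane'' refers to the motion invariant measure on hyperplanes.

We begin with the ranks and the volumes.

\begin{theorem}\label{thm:rank}
Let $d\ge1$, and let $y$ be a Lebesgue point with $f(y)>0$. If $\ell<\infty$, then $R(y)\to U_{f(y)}$ in distribution. If $\ell=\infty$ and $f(y)$ is not a plateau, then $R(y)\to p(y)$ in probability. Moreover, if $\mu$ is absolutely continuous and satisfies (F), then $vol(V^\pm)/(nk)\to\mathcal V^\pm$ almost surely.
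\end{theorem}

Unlike the proof of \cite[Theorem IV.1]{AQS}, ours needs no smoothness, no sample splitting and no growth rate for $l$. Next is our main result.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability measure on $\R^d$. In (a)--(c) let $d\ge2$.
\begin{itemize}
\item[(a)] Almost every hyperplane satisfies (S1). Under (T) almost every hyperplane satisfies (S2), and under (F) almost every hyperplane satisfies (S3).
\item[(b)] If $S$ satisfies (S1)--(S3), then $N_n(S)\to I(S)<\infty$ almost surely. If also $\mu(C^\pm)>0$, then almost surely
\begin{equation}\label{eq:rcut}
\frac1k\sqrt[d]{\frac nk}\,RCut_n(S)\longrightarrow I(S)\Big(\frac1{\mu(C^+)}+\frac1{\mu(C^-)}\Big).
\end{equation}
If in addition $\mu$ is absolutely continuous and satisfies (F), then almost surely
\begin{equation}\label{eq:ncut}
\sqrt[d]{\frac nk}\,NCut_n(S)\longrightarrow I(S)\Big(\frac1{\mathcal V^+}+\frac1{\mathcal V^-}\Big).
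\end{equation}
\item[(c)] Under (S1) and (S3) alone, $\liminf N_n(S)\ge I(S)$ almost surely.
\item[(d)] Let $d=1$ and $\kappa=\infty$. Let $S=\{s\}$ satisfy (S1) and (S3), with $f(s)>0$. Then the conclusions of (b) hold in probability, and almost surely if $k\ge n^c$ for some $c>0$.
\end{itemize}
\end{theorem}

The proof has three steps:
\begin{itemize}
\item[1.] In a thin bounded window around $S$, the expected cut converges by differentiation at Lebesgue points.
\item[2.] A deterministic bound on the effect of deleting a node gives concentration, for all $k$, $l$ and $\mu$.
\item[3.] Shell $j$ contributes at most a constant times $(2^jM_j)^\gamma$. Since $\gamma<1$, the weak type maximal inequality bounds the local average of this quantity over hyperplanes by a constant times $\mu(A_j)^\gamma$.
\end{itemize}

We now turn to flat regions, where sampling noise decides the ranks. Let $O_a$ be the largest open set on which $\mu=a\Leb$. We call a plateau $a$ \emph{open} if $\mu(\{f=a\}\setminus O_a)=0$.

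\begin{theorem}\label{thm:flat}
Let $d\ge2$ and $\kappa=\ell=\infty$. Let $\mu$ be absolutely continuous, with all plateaus open. Suppose that $S$ satisfies (S1) and (S2), and that $S\cap\{f=a\}\setminus O_a$ has surface measure zero for each plateau $a$. Under (T), almost every hyperplane has these properties. Then all conclusions of Theorem~\ref{thm:main}(b) hold in probability, without (F), once $U_a$ is redefined to be uniform on $[\mu\{f<a\},\mu\{f\le a\}]$.
\end{theorem}

Finally we show that the remaining hypotheses are needed.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, and fix the sequences $k_n$ and $l_n$.
\begin{itemize}
\item[(a)] Let $\lambda>0$, and let $(a_j)$ be a probability vector with $\sum_ja_j^\gamma=\infty$. There is a bounded $C^\infty$ density with no plateau and with $\mu(A_j)=a_j$ such that, for almost every $S$, we have $I(S)<\infty$ but $\limsup N_n(S)=\infty$ almost surely.
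\item[(b)] Let $\lambda<1$ and $\kappa=\ell=\infty$. There is a compactly supported density with two nonzero values such that $N_n(S)$ fails to converge in probability for a set of hyperplanes of positive measure.
\end{itemize}
\end{theorem}

Thus, for $\lambda>0$, the law $N_n(S)\to I(S)$ holds for almost every $S$ and for all $\mu$ satisfying (F) with shell masses $(a_j)$ \emph{if and only if} $\sum_ja_j^{1-1/d}<\infty$.

\section{Examples}\label{sec:ex}

Throughout this section $d\ge2$.

\vspace{5pt}
\noindent{\bf Gaussian and heavy-tailed mixtures:}\\
Suppose $\mu$ has a density bounded by $C(1+|x|)^{-d-c}$ with $c>0$. Then $2^jM_j=O(2^{-cj})$, so every hyperplane satisfies (S2). Condition (S1) holds if the density is continuous at almost every point of $S$. In particular, the assumptions of \cite{AQS} imply (S1)--(S3). Finite mixtures of nondegenerate Gaussian, Student or Cauchy densities are real analytic, so they have no plateau. For these laws and $k\to\infty$, Eqs.~\eqref{eq:rcut} and \eqref{eq:ncut} hold for \emph{every} hyperplane.

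\vspace{5pt}
\noindent{\bf Logarithmic moments:}\\
H\"older's inequality gives $\sum_{j\ge1}a_j^\gamma\le(\sum a_jj^\beta)^\gamma(\sum j^{-\beta(d-1)})^{1/d}$. So a logarithmic moment of order $\beta>1/(d-1)$ implies (T). The order $1/(d-1)$ does not suffice for the limit law, by Theorem~\ref{thm:sharp}(a) with $a_j\propto(j\log j)^{-d/(d-1)}$ for $j\ge2$.

\vspace{5pt}
\noindent{\bf Uniform data:}\\
For the uniform law on a bounded open set, Theorem~\ref{thm:flat} gives $\tau=\int_0^1\phi(u)^{1+1/d}\dx u$. Formal use of Eq.~\eqref{eq:old} would give $(2-\lambda)^{1+1/d}$, which is too large when $\lambda<1$.

\vspace{5pt}
\noindent{\bf The NCut balancing term:}\\
Take $f(x)\propto2+x^{(1)}$ on the unit ball, $\lambda=1/2$ and $\kappa=\ell=\infty$. Let $S$ be the hyperplane orthogonal to the first axis that halves the mass. The limit volumes are $\int_0^{1/2}\phi=3/8$ and $5/8$. The balancing term is therefore $64/15$, whereas Eq.~\eqref{eq:old} gives $4$. In general, modulation lowers the volume of a low density cluster, which offsets part of the reduction in its cut value.

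\section{Conclusion}\label{sec:concl}

Limit cuts on $k$-NN and RMD graphs exist for almost every hyperplane without continuity or bounds on the density. Convergence can fail through extremely heavy tails, for which we found the exact threshold in terms of shell masses. When $l\to\infty$ it can also fail through irregular plateaus. We have not addressed rates of convergence or minimizers over all partitions in this generality.

\section{Appendix: Proofs of Theorems}

Put $r_m=(m/n)^{1/d}$ and $r=r_k$. Then $k=nr^d$, and $nr\ge\sqrt n$ if $d\ge2$. We take $n$ large, and constants $C$ never depend on $n$.

\emph{Scores.} Let $e_i(j)$ indicate that $x_i$ and its $j$-th neighbor lie on different sides of $S$. For $0\le u\le3$ and $0<v\le2$ define
\[
c_i(u)=\int_0^ue_i(\lceil kz\rceil)\dx z,\qquad \Delta_i(v)=\frac{d+1}{d}\,\omega_d^{1/d}\,\frac{D_{\lceil lv\rceil}(x_i)}{r_l},\qquad Y_i=\int_0^1\Delta_i(v)\dx v.
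\]
Each $c_i$ is nondecreasing and $1$-Lipschitz, and $Y_i$ is a fixed multiple of $\eta(x_i)$. With $H_n(y)=\frac1n\#\{j:Y_j\ge y\}$, we have
\[
K_i/k=\phi_k(H_n(Y_i))\le2,\qquad N_n(S)=\frac1{nr}\sum_ic_i(K_i/k).
\]

\emph{Truncation.} For $\epsilon\in(0,1)$ define
\[
\underline Y_i=\int_0^1\min\{\Delta_i,1/\epsilon\},\qquad \overline Y_i=\underline Y_i+\int_1^2\min\{(2\Delta_i-1/\epsilon)_+,1/\epsilon\}.
\]
Both equal $Y_i$ if $\Delta_i(2)\le1/(2\epsilon)$. Clearly $\underline Y_i\le Y_i$. Considering whether $\Delta_i(1)>1/\epsilon$ shows that $\overline Y_i\ge\min\{Y_i,1/\epsilon\}$. So for nonincreasing $g\ge0$,
\begin{equation}\label{eq:trunc}
g(Y_i)\le g(\underline Y_i),\qquad\text{and}\qquad g(\overline Y_i)\le g(Y_i)\ \text{ if $g=0$ on }[1/\epsilon,\infty).
\end{equation}
Define $\underline Z_a$ and $\overline Z_a$ in the same way from the profile $\frac{d+1}da^{-1/d}G_\ell$. Almost surely they equal $Z_a$ for all small $\epsilon$. We write $Y_i^*$ and $Z_a^*$ for either truncation.

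\emph{Exposed nodes.} Call node $i$ \emph{exposed} if fewer than $4k$ other nodes lie at distance less than $d_S(x_i)$ from it. If $i$ is not exposed, then $c_i\equiv0$, even after one other node is deleted. By definition,
\begin{equation}\label{eq:exposed}
\text{a set of diameter at most $b$ on which $d_S>b$ contains at most $4k$ exposed nodes.}
\end{equation}
Let $\varrho>d_S(0)$. The set $\{|x|<\varrho,\ b<d_S\le2b\}$ is empty if $b\ge2\varrho$. Otherwise it splits into at most $C(\varrho/b)^{d-1}$ sets of diameter at most $b$. For $d\ge2$, summing over $b=h,2h,4h,\ldots$ gives
\begin{equation}\label{eq:whitney}
\#\{i\text{ exposed}:|x_i|<\varrho,\ d_S(x_i)>h\}\le Ck(\varrho/h)^{d-1}\qquad\text{for all }h>0,
\end{equation}
where $C$ depends only on $d$.

\emph{Windows and columns.} For $0<\delta<L$ and an integer $J\ge0$ with $2^J>d_S(0)$, let
\[
W_n=\{x:|x|<2^J,\ \delta r<d_S(x)\le Lr\}.
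\]
Tile $S$ by cubes of side $r$. For $s\in S$, the column $Q_n(s)$ consists of the points with $\delta r<d_S\le Lr$ that project into the tile of $s$. For $d=1$ there is one column, and surface measure is counting measure. By Eq.~\eqref{eq:exposed}, a column contains at most $C(\delta,L)k$ exposed nodes. Hence $W_n$ contains at most $Ckr^{1-d}=Cnr$ of them.

The proofs use Lemmas~\ref{lem:window}--\ref{lem:conc}, which are placed after the proof of Theorem~\ref{thm:main}. Lemmas~\ref{lem:local} and \ref{lem:conc} do not depend on any of the theorems.

\vspace{5pt}
\noindent\textbf{Proof of Theorem~\ref{thm:rank}:}

\emph{Step 1: the empirical law of the $Y_i$.} Let $g:[0,\infty)\to[0,3]$ be Lipschitz. For $\mu$-almost every $x$,
\[
\E[g(Y_1^*)\mid x_1=x]\longrightarrow\E g(Z^*_{f(x)}).
\]
At Lebesgue points with $f(x)>0$ this is Lemma~\ref{lem:local}. At points where $\mu(B(x,h))/h^d\to\infty$, Chebyshev's inequality gives $\Delta_1(2)\to0$ in probability, and $Z^*_\infty=0$. For a Borel set $B$, dominated convergence, Lemma~\ref{lem:conc} with $\nu=4$ and the Borel--Cantelli lemma now give
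\[
\frac1n\sum_{x_i\in B}g(Y_i^*)\longrightarrow\int_B\E g(Z^*_{f(x)})\,\mu(\mathrm dx)\quad\text{a.s.}
\]
If $g$ is nonincreasing with compact support, we may remove the stars by using Eq.~\eqref{eq:trunc} and letting $\epsilon\to0$ along a sequence. Countably many such $g$, together with the total mass, determine weak convergence. So almost surely
\begin{equation}\label{eq:weak}
\frac1n\sum_{x_i\in B}g(Y_i)\longrightarrow\int_B\E g(Z_{f(x)})\,\mu(\mathrm dx)\quad\text{for all bounded continuous }g.
\end{equation}
Taking $B=\R^d$, we obtain almost surely, for each $\epsilon$ and all large $n$,
\begin{equation}\label{eq:levy}
H(y+\epsilon)-\epsilon\le H_n(y)\le H(y-\epsilon)+\epsilon\quad\text{for all }y.
\end{equation}

\emph{Step 2: deterministic envelopes for the degrees.} Extend $\phi_\kappa$ outside $[0,1]$ by its endpoint values, and put
\begin{align*}
g_\epsilon^+(y)&=\frac1\epsilon\int_{y-\epsilon}^y\big[\phi_\kappa(H(z-\epsilon)+\epsilon)+\epsilon\big]\dx z,\\
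g_\epsilon^-(y)&=\frac1\epsilon\int_y^{y+\epsilon}\big[\phi_\kappa(H(z+\epsilon)-\epsilon)-\epsilon\big]_+\I_{\{z\le1/\epsilon\}}\dx z.
\end{align*}
These functions are nonincreasing and Lipschitz, with values in $[0,3]$. Since $\phi_k\to\phi_\kappa$ uniformly, Eqs.~\eqref{eq:trunc} and \eqref{eq:levy} show that almost surely, for large $n$ and all $i$,
\begin{equation}\label{eq:envelope}
g_\epsilon^-(\overline Y_i)\le g_\epsilon^-(Y_i)\le K_i/k\le g_\epsilon^+(Y_i)\le g_\epsilon^+(\underline Y_i).
\end{equation}
Call $a\in(0,\infty)$ \emph{good} if $g^\pm_\epsilon(Z_a)\to\phi_\kappa(U_a)$ almost surely as $\epsilon\to0$. Every level is good if $\lambda=1$. Otherwise it suffices that, almost surely, $H$ is continuous at $Z_a$ and $\phi_\kappa$ is continuous at $U_a$. Note that $\phi_\kappa$ has finitely many discontinuities. We may assume that $\mu$ is not purely singular, since otherwise no Lebesgue point has $f>0$.

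Suppose $\ell<\infty$. The variable $\Psi_\ell(1)$ is strictly increasing in $\Gamma_\ell$ and homogeneous in $(\Gamma_1,\ldots,\Gamma_\ell)$. So its law has no atoms and charges every interval of $(0,\infty)$. Hence $H$ is continuous and strictly decreasing on $(0,\infty)$, and every level is good.

Suppose $\ell=\infty$. Then $Z_a=a^{-1/d}$ and $H(y)=\mu\{f\le y^{-d}\}$ for $y>0$. So $H$ is continuous at $Z_a$ unless $a$ is a plateau. If there is no plateau, the levels $a$ at which $\mu\{f\le a\}$ takes a given value $u$ form an interval of zero mass. Thus $\{x:0<f(x)<\infty,\ p(x)=u\}$ is $\mu$-null, and therefore $\Leb$-null.

We record two consequences.
\begin{itemize}
\item[(i)] Under (F), for $\Leb$-almost every $x$ with $f(x)>0$, the pointwise requirement in (S3) holds and $f(x)$ is good.
\item[(ii)] Under (S1) and (S3), $f(s)$ is good for almost every $s\in S$ with $f(s)>0$.
\end{itemize}

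\emph{Step 3: conclusion.} We have $R(y)=H_n(Y)$, where $Y$ is the rescaled statistic at $y$. By Lemma~\ref{lem:local}, $Y\to Z_{f(y)}$ in distribution. In both cases of the theorem, $H$ is almost surely continuous at $Z_{f(y)}$. So Eq.~\eqref{eq:levy} gives the limit of $R(y)$. For the volumes, sum Eq.~\eqref{eq:envelope} over $V^\pm$, apply Eq.~\eqref{eq:weak}, and let $\epsilon\to0$ using (i). \hfill$\blacksquare$

\vspace{5pt}
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}

\emph{Part (a).} By Fubini's theorem, an $\Leb$-null set meets almost every hyperplane in a set of surface measure zero. This gives (S1), and by (i) it gives (S3) under (F).

For (S2), we use the maximal function $\mathcal M\mu'(t)=\sup_{h>0}\mu'[t-h,t+h]/(2h)$ of a finite measure $\mu'$ on $\R$. It satisfies $\Leb\{\mathcal M\mu'>b\}\le3\mu'(\R)/b$ \cite[Theorem 7.4]{Rudin}. Since $0<\gamma<1$, this yields Kolmogorov's inequality
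\begin{equation}\label{eq:kolm}
\int_{-\Lambda}^\Lambda(\mathcal M\mu')^\gamma\dx t\le\int_0^\infty\gamma b^{\gamma-1}\min\{2\Lambda,3\mu'(\R)/b\}\dx b=C(\Lambda,d)\,\mu'(\R)^\gamma.
\end{equation}
Applying it to the projections of $\mu$ on lines shows that $M_0<\infty$ for almost every hyperplane.

Parameterize the hyperplanes that miss the origin as $S_w=\{x:\langle w,x\rangle=1\}$. Null sets of hyperplanes correspond to $\Leb$-null sets of $w$. Restrict $w$ to $[-\Lambda,\Lambda]^d$. For $j\ge1$, split $A_j$ into Borel sets $A_{j,1},\ldots,A_{j,d}$ such that the $i$-th coordinate satisfies $|x^{(i)}|\ge2^{j-1}/\sqrt d$ on $A_{j,i}$. Fix $i$ and the coordinates $w_m$ with $m\ne i$. On $A_{j,i}$ we have
\[
d_{S_w}(x)=\frac{|x^{(i)}|}{|w|}\,|w_i-\psi(x)|\ge\frac{2^{j-1}}{d\Lambda}|w_i-\psi(x)|,\qquad \psi(x)=\frac{1-\sum_{m\ne i}w_mx^{(m)}}{x^{(i)}}.
\]
Let $\mu'$ be the image under $\psi$ of $\mu$ restricted to $A_{j,i}$. It does not depend on $w_i$, and
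\[
2^j\sup_{h>0}h^{-1}\mu(A_{j,i}\cap\{d_{S_w}\le h\})\le4d\Lambda\,\mathcal M\mu'(w_i).
\]
Raise this to the power $\gamma$ and integrate, first in $w_i$ using Eq.~\eqref{eq:kolm} and then in the other coordinates. Summing over $i$, and using the subadditivity of $t^\gamma$, gives
\[
\int_{[-\Lambda,\Lambda]^d}(2^jM_j(S_w))^\gamma\dx w\le C(\Lambda,d)\,\mu(A_j)^\gamma .
\]
Under (T) the right side is summable in $j$. As $\Lambda$ is arbitrary, (S2) holds almost everywhere.

\emph{Part (c).} Let $\Theta$ be the first coordinate of a uniform unit vector, and let $\Pi(z)=\P(\Theta>z)$. Define
\[
\chi_a(t,u)=\int_0^u\Pi\big((\omega_da)^{1/d}|t|/G_\kappa(v)\big)\dx v,\qquad T_n=\frac1{nr}\sum_{x_i\in W_n}c_i(K_i/k).
\]
Lemma~\ref{lem:window} shows that $T_n$ converges almost surely to
\begin{equation}\label{eq:windowlimit}
I_{\delta,L,J}=\int_{S\cap\{|s|<2^J,\ f>0\}}f(s)\int_{\delta<|t|\le L}\E\chi_{f(s)}\big(t,\phi_\kappa(U_{f(s)})\big)\dx t\dx s<\infty.
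\end{equation}
For $b>0$ we have $\int_\R\Pi(b|t|)\dx t=\E|\Theta|/b$, and $\E|\Theta|=2\omega_{d-1}/(d\omega_d)$. Therefore
\[
a\int_\R\chi_a(t,u)\dx t=C_d\,a^\gamma\,\Psi_\kappa(u).
\]
By monotone convergence, $I_{\delta,L,J}\uparrow I(S)$ as $\delta\to0$ and $L,J\to\infty$. Since $N_n(S)\ge T_n$, part (c) follows.

\emph{Part (b).} Put $b_j=(2^jM_j)^\gamma$. Shells with $M_j=0$ have no mass and may be ignored. For the other shells with $j>J$, choose $h_j=r\,2^{j\gamma}M_j^{-1/d}$. Then
\[
M_jh_j=rb_j,\qquad k(2^j/h_j)^{d-1}=nr\,b_j.
\]
The deterministic set
\[
E_n=\{|x|<2^J,\ d_S\le\delta r\}\cup\bigcup_{j>J}\big(A_j\cap\{d_S\le h_j\}\big)
\]
has mass at most $r(\delta\sum_{j\le J}M_j+\sum_{j>J}b_j)$. By Bernstein's inequality and $nr\ge\sqrt n$, it contains at most $n\mu(E_n)+o(nr)$ nodes almost surely. By Eq.~\eqref{eq:whitney}, the number of exposed nodes outside $W_n\cup E_n$ is at most $Cnr\big((2^J/L)^{d-1}+\sum_{j>J}b_j\big)$. Each score $c_i(K_i/k)$ is at most $2$, so almost surely
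\begin{equation}\label{eq:remainder}
\limsup_n\,(N_n(S)-T_n)\le C\Big(\delta\sum_{j\le J}M_j+(2^J/L)^{d-1}+\sum_{j>J}b_j\Big),
\end{equation}
with $C$ depending only on $d$. Together with (c), this shows that $I(S)<\infty$. The right side becomes arbitrarily small if we first take $J$ large, and then $\delta$ small and $L$ large. Hence $N_n(S)\to I(S)$.

Eq.~\eqref{eq:rcut} follows from $|V^\pm|/n\to\mu(C^\pm)$, and Eq.~\eqref{eq:ncut} follows from Theorem~\ref{thm:rank}. Here $\mathcal V^\pm>0$ even for $\lambda=0$, because $U_{f(x)}>0$ almost surely for $\mu$-almost every $x$.

\emph{Part (d).} Now $nr=k$. Take $L>4/f(s)$. With probability $1-O(e^{-ck})$, each of the intervals $(s-Lr,s)$ and $(s,s+Lr)$ contains at least $4k$ nodes. On that event no node with $d_S>Lr$ is exposed. With probability $1-O(e^{-ck})$, at most $3f(s)\delta k$ nodes have $d_S\le\delta r$. On both events, $0\le N_n(S)-T_n\le6f(s)\delta$. Apply Lemma~\ref{lem:window}, and let $\delta\to0$ and $L\to\infty$. \hfill$\blacksquare$

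\begin{lemma}\label{lem:window}
Assume (S1), (S3) and $nr\to\infty$. Then $T_n\to I_{\delta,L,J}<\infty$ in probability. The convergence is almost sure if $nr\ge n^c$ for some $c>0$.
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon$ and a Lipschitz $g:[0,\infty)\to[0,3]$, and put $\xi_i=c_i(g(Y_i^*))$. Since tiles have area $r^{d-1}$,
\[
\frac1{nr}\sum_{x_i\in W_n}\xi_i=\int_S\Xi_n(s)\dx s,\qquad \Xi_n(s)=\frac1k\sum_{x_i\in W_n\cap Q_n(s)}\xi_i.
\]
Only exposed nodes contribute. So $0\le\Xi_n\le C(\delta,L)$, with a bound independent of $g$ and $\epsilon$. Also $\Xi_n$ vanishes outside a fixed bounded set, and it eventually vanishes at each $s$ with $|s|>2^J$. The set $S\cap\{|s|=2^J\}$ has surface measure zero.

Let $s\in S$ be a Lebesgue point with $|s|<2^J$, and put $a=f(s)$. For large $n$,
\[
\E\Xi_n(s)=r^{-d}\int_{Q_n(s)}\E[\xi_1\mid x_1=x]\,\mu(\mathrm dx).
\]
Replacing $\mu$ by $a\Leb$ in the outer integral costs $o(1)$. In particular the limit is $0$ if $a=0$. If $a>0$, parameterize the column affinely as $z_n(b,t)$. Here $b\in[0,1]^{d-1}$ gives the position in the tile, and $tr$ is the signed distance to $S$. Then
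\[
\E\Xi_n(s)=a\int_{\delta<|t|\le L}\int_{[0,1]^{d-1}}\E[\xi_1\mid x_1=z_n(b,t)]\dx b\dx t+o(1).
\]

We check the hypothesis of Lemma~\ref{lem:local} on average, because $r_l$ may be much smaller than $r$. Let $\zeta=|\mu-a\Leb|$, $m\in\{k,l\}$ and $A\in\mathbb N$. A ball of radius $Ar_m$ meets the column in volume at most $C\min(r,r_m)^d$. Fubini's theorem therefore gives
\[
\iint\frac{\zeta(B(z_n(b,t),Ar_m))}{r_m^d}\dx b\dx t\le C\,\frac{\zeta\big(B(s,C\max(r,r_m))\big)}{\max(r,r_m)^d}\longrightarrow0 .
\]
So every subsequence has a further subsequence along which Lemma~\ref{lem:local} applies to $z_n(b,t)$ for almost every $(b,t)$. By bounded convergence,
\begin{equation}\label{eq:column}
\E\Xi_n(s)\longrightarrow a\int_{\delta<|t|\le L}\E\chi_a(t,g(Z_a^*))\dx t.
\end{equation}

The bound on $\Xi_n$ lets us integrate Eq.~\eqref{eq:column} over $s$. By Lemma~\ref{lem:conc}, the $\nu$-th absolute central moment of $\int_S\Xi_n$ is $O((nr)^{-\nu/2})$ for every $\nu\ge2$. So $\int_S\Xi_n$ converges to the limit of its mean in probability, and almost surely if $nr\ge n^c$.

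Apply this to the two outer bounds in Eq.~\eqref{eq:envelope}, using the monotonicity of $c_i$. Then let $\epsilon\to0$. By (ii), for almost every $s$ with $a=f(s)>0$, both $g_\epsilon^-(\overline Z_a)$ and $g_\epsilon^+(\underline Z_a)$ tend almost surely to $\phi_\kappa(U_a)$. The right side of Eq.~\eqref{eq:column} is at most $C(\delta,L)$, so dominated convergence gives Eq.~\eqref{eq:windowlimit}.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
Let $0<a<\infty$. Suppose that $|\mu-a\Leb|(B(z_n,Ar_m))=o(r_m^d)$ for all $A$ and for $m\in\{k,l\}$. Place node $1$ at $z_n$, and let the other $n-1$ (or $n$) nodes be i.i.d.\ from $\mu$. Then $Y_1\to Z_a$ and $Y_1^*\to Z_a^*$ in distribution. If moreover $d_S(z_n)=|t|r$ with $t\ne0$, then for continuous $g$ with values in $[0,3]$,
\[
\E c_1(g(Y_1^*))\longrightarrow\E\chi_a(t,g(Z_a^*)).
\]
In this case, if $\kappa=\infty$, then also $c_1\to\chi_a(t,\cdot)$ uniformly in probability. The lemma also holds along subsequences.
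\end{lemma}

\begin{IEEEproof}
Suppose $m\in\{k,l\}$ diverges. For a bounded Borel set $B$, Chebyshev's inequality shows that the number of nodes in $z_n+r_mB$, divided by $m$, tends to $a\Leb(B)$ in probability. Taking $B$ to be a ball gives
\[
D_{\lceil mv\rceil}(z_n)/r_m\longrightarrow(v/(\omega_da))^{1/d}\quad\text{in probability, for each }v>0.
\]
For $m=l$, monotonicity in $v$ then gives the deterministic limits of $Y_1$ and $Y_1^*$. For $m=k$, we bound the number of crossing neighbors above and below by counts in spherical caps. This gives
\[
c_1(u)\longrightarrow a\Leb\{y:a\omega_d|y|^d\le u,\ y^{(1)}>|t|\}=\chi_a(t,u)
\]
in probability, where the equality follows from polar coordinates. The convergence is uniform because $c_1$ is $1$-Lipschitz.

Suppose instead that $m$ stays bounded. On each fixed ball, the process $\{n^{1/d}(x_i-z_n)\}_{i\ge2}$ converges in total variation to a Poisson process of intensity $a$. Hence so does any fixed number of nearest neighbors. In the limit, their distances are $(\Gamma_j/(\omega_da))^{1/d}$. Their directions are i.i.d.\ uniform and independent of the $\Gamma_j$. For $m=l$, the limit of $\Delta_1$ is thus $\frac{d+1}da^{-1/d}G_\ell$. For $m=k$, the limit of $c_1$ is
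\[
u\mapsto\int_0^u\I_{\{G_\kappa(v)\Theta_{\lceil\kappa v\rceil}>(\omega_da)^{1/d}|t|\}}\dx v,
\]
with $\Theta_j$ i.i.d.\ copies of $\Theta$. Its conditional mean given $(\Gamma_j)$ is $\chi_a(t,u)$.

If $k$ and $l$ are both bounded, one Poisson process describes both limits. Otherwise at least one limit is deterministic. In either case $(c_1,Y_1^*)$ converges jointly in distribution in $C[0,3]\times\R$. The map $(c,y)\mapsto c(g(y))$ is continuous and bounded on the relevant set, so the expectations converge.
\end{IEEEproof}

\begin{lemma}\label{lem:conc}
Fix $\epsilon$, a Lipschitz $g:[0,\infty)\to[0,3]$, a Borel set $B$ and $\nu\ge2$. For $T=\sum_{x_i\in B}g(Y_i^*)$ we have $\|T-\E T\|_\nu\le C\sqrt n$. For $T=\sum_{x_i\in W_n}c_i(g(Y_i^*))$ we have $\|T-\E T\|_\nu\le C\sqrt{nr}$.
\end{lemma}

\begin{IEEEproof}
Let $T^{(j)}$ be the statistic computed with node $j$ deleted, keeping $k,l,r,r_l$ fixed. Put $X_j=T-T^{(j)}$, and let $\E_j$ denote conditional expectation given $x_1,\ldots,x_j$. Since $T^{(j)}$ does not involve $x_j$, the martingale differences of $T$ are $\E_jX_j-\E_{j-1}X_j$. Burkholder's inequality \cite{Burkholder} bounds $\|T-\E T\|_\nu$ by $C$ times the $L^\nu$ norm of their square function. Stein's inequality \cite{Stein} states that, for any filtration and $1<\nu<\infty$,
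\[
\Big\|\Big(\sum_j(\E_jX_j)^2\Big)^{1/2}\Big\|_\nu\le C\Big\|\Big(\sum_jX_j^2\Big)^{1/2}\Big\|_\nu .
\]
Together they give a known moment form of the Efron--Stein inequality (cf.\ \cite{BBLM}):
\begin{equation}\label{eq:ES}
\|T-\E T\|_\nu\le C\Big\|\Big(\sum_jX_j^2\Big)^{1/2}\Big\|_\nu.
\end{equation}

For $i\ne j$, let $\alpha_{ij}(m)$ indicate that deleting $j$ changes the ordered list of \emph{positions} of the first $m$ neighbors of $i$. This requires $j$ to be one of these neighbors, so $\sum_j\alpha_{ij}(m)\le m$.

Stone's cone argument \cite{Stone} gives $\sum_i\alpha_{ij}(m)\le Cm$, even with ties and atoms. Cover $\R^d\setminus\{x_j\}$ by boundedly many cones with apex $x_j$ and angular diameter less than $\pi/3$. In one cone, take an affected node farthest from $x_j$. Every other affected node of that cone is strictly closer to it than $x_j$ is. So the cone contains at most $m$ affected nodes. If more than $m$ other nodes are located at $x_j$ itself, then none of them is affected. This proves the bound.

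Deleting a neighbor shifts the rest of the list by one place. This changes $c_i(u)$ by at most $1/k$. The new distances satisfy $D_m\le D_m'\le D_{m+1}$, so by telescoping $Y_i^*$ changes by at most $2/(\epsilon l)$. In either statistic, the $i$-th summand therefore changes by at most
\[
k^{-1}\alpha_{ij}(3k)+Cl^{-1}\alpha_{ij}(2l).
\]
The deleted node's own summand is at most $3$. Summing over $i$ gives $|X_j|\le C$. Summing over $j$ shows that each node $i$ contributes at most $C$ to $\sum_j|X_j|$. Hence $\sum_jX_j^2\le Cn$ for the first statistic. For the second, only exposed nodes in $W_n$ contribute, so $\sum_jX_j^2\le Cnr$. Now apply Eq.~\eqref{eq:ES}.
\end{IEEEproof}

\vspace{5pt}
\noindent\textbf{Proof of Theorem~\ref{thm:flat}:}

There are countably many plateaus, and each set $\{f=a\}\setminus O_a$ is $\Leb$-null. So the assertion about almost every hyperplane follows from Theorem~\ref{thm:main}(a) and Fubini's theorem.

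\emph{Step 1: decoupling.} Let $\xi_i\in[0,3]$ be a function of $x_i$ and its first $\max(3k,l)$ neighbors. The function may depend on $n$, but not on $i$. Let $z_n\to z$ and $z_n'\to z'$, where $z\ne z'$ lie in the support of $\mu$. We claim that
\begin{equation}\label{eq:decouple}
\E[\xi_1\xi_2\mid x_1=z_n,x_2=z_n']-\E[\xi_1\mid x_1=z_n]\,\E[\xi_2\mid x_2=z_n']\longrightarrow0.
\end{equation}
Fix disjoint balls $B$ and $B'$ centered at $z$ and $z'$. With probability tending to one, $\xi_1$ is determined by the nodes in $B$, and $\xi_2$ by those in $B'$. The total variation distance between $Binom(m,\theta)$ and $Poisson(m\theta)$ is at most $\theta$ \cite{BH}. So $n-1$ or $n-2$ samples restricted to $B\cup B'$ are within $2\mu(B\cup B')$ of a Poisson process of intensity $(n-2)\mu$. For that process the two balls are independent. Shrinking the balls proves Eq.~\eqref{eq:decouple}.

By dominated convergence, $\mathrm{Var}(\frac1n\sum_i\xi_i)\to0$. Put $F_n=\E H_n$. Apply the variance statement to $\I_{\{Y_i\ge y_n\}}$ and $\I_{\{Y_i>y_n\}}$, with $y_n$ ranging over finitely many quantiles of $Y_1$. As in the Glivenko--Cantelli theorem, monotonicity gives $\sup_y|H_n(y)-F_n(y)|\to0$ in probability. Hence
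\[
\max_i|K_i/k-\phi(F_n(Y_i))|\longrightarrow0\quad\text{in probability.}
\]
Since $W_n$ has at most $Cnr$ exposed nodes, we may replace $K_i/k$ by $\phi(F_n(Y_i))$ both in $T_n$ and in the volumes.

\emph{Step 2: the local law of the rank.} Let $z_n\to z$ satisfy the hypothesis of Lemma~\ref{lem:local} at level $a$, with $z\in O_a$ if $a$ is a plateau. We claim that, given $x_1=z_n$, the variable $F_n(Y_1)$ tends in distribution to the redefined $U_a$.

We know that $Y_1\to a^{-1/d}$ in probability. Consider any deterministic $y_n\to a^{-1/d}$. For $\mu$-almost every $x$, Lemma~\ref{lem:local} shows that $\P(Y_1\ge y_n\mid x_1=x)$ tends to $1$ if $f(x)<a$, and to $0$ if $f(x)>a$. This proves the claim if $a$ is not a plateau.

If $a$ is a plateau, fix $z_0\in O_a$ and let $\Phi_n(y)=\P(Y_1\ge y\mid x_1=z_0)$. This function is continuous, because $Y_1$ is a multiple of one of finitely many sums of independent atomless distances. Up to translation, the sample has the same law in all balls of a given radius inside $O_a$. So along any sequence converging in $O_a$, the conditional law of $Y_1$ is within $o(1)$ in total variation of the law at $z_0$. Since the plateau is open, dominated convergence gives
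\[
F_n(y_n)=\mu\{f<a\}+\mu\{f=a\}\,\Phi_n(y_n)+o(1).
\]
This holds for every $y_n\to a^{-1/d}$, so it holds in probability with $Y_1$ in place of $y_n$. Given $x_1=z_n$, the variable $\Phi_n(Y_1)$ is asymptotically uniform on $[0,1]$. The claim follows.

\emph{Step 3: conclusion.} Steps 1 and 2 give $vol(V^\pm)/(nk)\to\mathcal V^\pm$ in probability. For the cut, define $\Xi_n$ as in Lemma~\ref{lem:window}, now with $\xi_i=c_i(\phi(F_n(Y_i)))$. Since $\kappa=\infty$, the function $c_1$ has the deterministic uniform limit $\chi_a(t,\cdot)$. By Step 2, the derivation of Eq.~\eqref{eq:column} applies with $\phi(U_a)$ in place of $g(Z_a^*)$. So $\E\int_S\Xi_n\to I_{\delta,L,J}$.

For distinct Lebesgue points $s,s'\in S$ we have $\mathrm{Cov}(\Xi_n(s),\Xi_n(s'))\to0$. If $f(s)f(s')>0$, this follows by integrating Eq.~\eqref{eq:decouple} over the two columns, each of which has mass $O(k/n)$. Otherwise one of these two bounded nonnegative variables has mean tending to zero. By dominated convergence, $\mathrm{Var}\int_S\Xi_n\to0$. Thus $T_n\to I_{\delta,L,J}$ in probability. Eq.~\eqref{eq:remainder} used only (S2) and $K_i\le2k$, so we finish as in Theorem~\ref{thm:main}(b). \hfill$\blacksquare$

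\vspace{5pt}
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}:}

Let $S$ be random and independent of the sample. Give it a law $\sigma$ with a bounded positive density with respect to the invariant measure. Both constructions use the following stability property. Fix $n$, and suppose that $\lambda=1$ or $l\ge2$. Then the probability of any event determined by $(N_n(S),S)$ is a weakly continuous function of the sampling law, at every absolutely continuous law.

To see this, note that under such a law, almost surely no node lies on $S$ and all pairwise distances differ. If $l\ge2$, the values $\eta(x_i)$ also differ almost surely. Indeed, $\eta(x_i)-\eta(x_j)$ is one of finitely many nontrivial linear combinations of pairwise distances. Each combination is real analytic on the connected set of configurations of distinct points. It is not identically zero, because it fails to be differentiable where a pair with nonzero coefficient collides. So its zero set is null. Hence $N_n(S)$ is locally constant at almost every sample. Stability follows from the portmanteau theorem for each $S$, and then from dominated convergence in $S$.

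\emph{Part (a).} Let $N_n'$ be the rescaled cut of the plain $\lceil\lambda k\rceil$-NN graph. Since $K_i\ge\lceil\lambda k\rceil$, we have $N_n\ge\lambda^{1+1/d}N_n'$. Let $\mu_0$ spread mass $a_j$ uniformly on each $A_j$.

To \emph{refine} $A_j$ with mesh $\epsilon$, split it, up to a null set, into finitely many open cells $P$ of diameter less than $\epsilon$. In each $P$, use Vitali's covering theorem to choose finitely many disjoint closed balls of total volume $2^{-jd-1}\Leb(P)$. Put a rescaled copy of a fixed smooth, strictly radially decreasing bump on each ball. Give the bumps in $P$ the common height that preserves the mass of $P$. This height is at most $Ca_j2^{jd}/\Leb(A_j)\le C$. Refining moves mass by less than $\epsilon$.

Suppose $\mu_t$ has been obtained by refining $A_0,\ldots,A_{t-1}$. Each hyperplane meets $A_j$ in area at least $c2^{j(d-1)}$ for all large $j$. So under $\mu_t$ we have $\int_Sf^\gamma\ge c\sum_{j\ge j_0}a_j^\gamma=\infty$. Theorem~\ref{thm:main}(a) and (c), applied with $\lambda=1$, give $N_n'(S)\to\infty$ almost surely. Choose $n_t>n_{t-1}$ such that
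\begin{equation}\label{eq:large}
\P(N'_{n_t}(S)\le t)<2^{-t}.
\end{equation}
By stability, there is $0<\epsilon_t\le\epsilon_{t-1}$ such that Eq.~\eqref{eq:large} holds for all laws within Prokhorov distance $\epsilon_t$ of $\mu_t$. Refine $A_t$ with mesh $\epsilon_t$ to obtain $\mu_{t+1}$.

Let $\mu$ be the law with every shell refined. Its density is bounded and smooth. It has no plateau, since its positive level sets are countable unions of spheres and points. It lies within $\epsilon_t$ of $\mu_t$ for every $t$. By Eq.~\eqref{eq:large}, the Borel--Cantelli lemma and Fubini's theorem, $N_{n_t}(S)\to\infty$ almost surely for almost every $S$.

It remains to show that $I(S)<\infty$. The support of $f$ in $A_j$ has volume at most $C$, so $\int_{A_j}f^\gamma\le C$. For a uniform unit vector $\theta$ we have $\P(|\langle\theta,x\rangle|\le\Lambda)\le C\Lambda/|x|$. Therefore
\[
\E\int_{-\Lambda}^\Lambda\int_{\{\langle\theta,s\rangle=u\}}f^\gamma\dx s\dx u=\int f(x)^\gamma\,\P(|\langle\theta,x\rangle|\le\Lambda)\dx x\le C(\Lambda)\sum_j2^{-j}<\infty.
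\]
Since $\tau\le\E\Psi_\kappa(2)<\infty$, it follows that $I(S)<\infty$ for almost every $S$.

\emph{Part (b).} Let $P_0$ and $P_1$ be disjoint unit cubes with union $P$, and read their indices modulo $2$. We construct increasing finite unions of boxes $E_t\subset P$ and numbers $\beta_t>0$. Start with $E_0=\emptyset$ and a small $\beta_0<1$. At step $t$, let $\mu_t$ have density proportional to
\[
\I_P+\I_{E_t}+(\beta_t/2)\,\I_{P_t\setminus E_t}.
\]
All its plateaus are open, so Theorem~\ref{thm:flat} gives a limit $I_t(S)$. Choose $n_t>n_{t-1}$ with $l_{n_t}\ge2$ and
\begin{equation}\label{eq:osc}
\P(|N_{n_t}(S)-I_t(S)|>2^{-t})<2^{-t}.
\end{equation}
By stability, this holds on a weakly open neighborhood $\mathcal U_t$ of $\mu_t$. Split $P_t\setminus E_t$ into small boxes. Form $E_{t+1}$ by adding to $E_t$ a sub-box of relative volume $\beta_t/2$ from each. If the boxes are small enough, the law proportional to $\I_P+\I_{E_{t+1}}$ lies in $\mathcal U_t$. Choose $\beta_{t+1}\le\beta_t/2$ so that this remains true when any set of volume at most $\beta_{t+1}$ is added to $E_{t+1}$.

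Let $E=\bigcup_tE_t$, and let $\mu$ have density proportional to $\I_P+\I_E$. Since $\Leb(E\setminus E_t)\le\beta_t$ for every $t$, the law $\mu$ satisfies Eq.~\eqref{eq:osc} for every $t$. If $N_n(S)$ converged in probability for almost every $S$, then $I_t-I_{t+1}$ would tend to zero in $\sigma$-probability.

Under $\mu_t$, the lowest plateau is $P_{t+1}\setminus E_t$ and the next is $P_t\setminus E_t$. Each has density and mass $\frac12+O(\beta_0)$. Writing $|\cdot|$ for area, we also have $\int|S\cap E_t|\,\sigma(\mathrm dS)=O(\beta_0)$. So, uniformly in $t$, the function $I_t$ is within $O(\beta_0)$ in $L^1(\sigma)$ of
\[
2^{1/d}C_d\Big(|S\cap P_{t+1}|\int_0^{1/2}\phi^{1+1/d}+|S\cap P_t|\int_{1/2}^1\phi^{1+1/d}\Big).
\]
This expression depends on $t$ only through its parity. As $\phi$ is strictly increasing, its two versions differ on every hyperplane that cuts one cube and misses the other. Those hyperplanes have positive measure. For small $\beta_0$, this contradicts $I_t-I_{t+1}\to0$. \hfill$\blacksquare$

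\end{document}
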